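\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entropies of weighted sums: achievable differences and orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the Shannon entropies of several weighted sums of i.i.d.\ integer-valued random variables constrain one another. Take finitely many integer linear forms of the same length, no two of which agree up to scaling and permutation. We show that their entropies can differ by arbitrary prescribed real numbers, all at once. In fact the entropies themselves can be prescribed, provided they are large and their ratios are close to $1$. This extends a theorem of Abbe, Li and Madiman on the pair $X+Y$, $X-Y$. The lengths may differ, as long as no form arises from a longer one by deleting terms, changing signs and rescaling. For forms with positive coefficients this condition is necessary, and we determine all achievable strict orderings of the entropies. For instance, $H(X_1+X_2)-H(X_1+2X_2+\cdots+nX_n)$ takes every real value for each $n\ge2$. We also show that $H(X+Y)>H(X-Y)$ can occur in $\mZ/m\mZ$ exactly when $m\ge4$.
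\end{abstract}

\section{Introduction}

The Shannon entropy of a random variable $X$ with values in a finite set $A$ is
\[
H(X)=-\sum_{x\in A}\mP(X=x)\log\mP(X=x),
\]
where all logarithms are natural. It is at most $\log|A|$, and it is often useful to treat $e^{H(X)}$ as the size of $X$. Sums of independent random variables then play the part of sumsets. This analogy was developed by Ruzsa \cite{Ruz09}, Tao \cite{Tao10}, and Madiman, Marcus and Tetali \cite{MMT12}. Makkuva and Wu \cite{MW18} showed that balanced linear inequalities for weighted sums pass in both directions between Shannon and differential entropy.

For finite sets of integers, it is now well understood which sumsets must be larger than which. Neither of $|A+A|$ and $|A-A|$ always exceeds the other \cite{Mar69,Ste73}, and Nathanson, O'Bryant, Orosz, Ruzsa and Silva \cite{NOORS07} proved the same for any two distinct normalized binary linear forms. Building on Haight \cite{Hai73}, Ruzsa \cite{Ruz16} found sets with more differences than $k$-fold sums. Recently Kravitz \cite{Kra26} characterized the pairs of linear forms for which one image of $A$ is never larger than the other. This happens precisely when the first form is dominated by the second, that is, obtained from it by deleting terms, merging terms and rescaling. Pebody \cite{Peb26} then showed that several such images can be put in any order compatible with domination.

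Less is known for entropy. Lapidoth and Pete \cite{LP08} proved that $H(X-Y)-H(X+Y)$ can be arbitrarily large for i.i.d.\ integer-valued $X,Y$. Abbe, Li and Madiman \cite[Theorem 4]{ALM15} proved that it takes every real value. Motivated by polar codes, they also asked which weight $\lambda$ maximizes $H(X+\lambda Y)$. The constructions for sets do not answer such questions. One representation is enough to put an element in a sumset, whereas entropy only sees typical representations.

The aim of this note is to extend the theorem of Abbe, Li and Madiman from the sum and the difference to finite families of weighted sums. A \emph{form} of length $k\geq 1$ is a tuple $L=(a_1,\dots,a_k)$ of nonzero integers, and we write
\[
L(X)=a_1X_1+\cdots+a_kX_k,
\]
where $X_1,\dots,X_k$ are independent copies of $X$. Two forms are \emph{equivalent} if one is a permutation of a rational multiple of the other; they then have the same entropy for every integer-valued $X$. We write $L\prec L'$ if $L$ is strictly shorter than $L'$ and can be obtained from $L'$ by deleting terms, changing some signs, permuting and rescaling. For pairwise inequivalent forms $L_1,\dots,L_r$ we prove the following.

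\begin{enumerate}
\item If no relation $L_i\prec L_j$ holds, then the differences of the entropies $H(L_i(X))$ can be prescribed arbitrarily and simultaneously. Moreover, every sufficiently large vector in a fixed cone around $(1,\dots,1)$ is attained exactly (Theorem~\ref{thm:main}). This covers all families of forms of equal length, and in particular all finite families $X+\lambda Y$ with rational weights.
\item In general, the entropies can be put in any strict order compatible with $\prec$, with arbitrarily large gaps (Theorem~\ref{thm:order}).
\item When all coefficients are positive, the hypotheses in both statements are necessary (Corollary~\ref{cor:positive}).
\end{enumerate}

So the classification for entropy is not the one for sets. The set $\{a+2b: a,b\in A\}$ always lies inside $A+A+A$, but $H(X+2Y)-H(X+Y+Z)$ takes every real value. When signs are mixed and $L\prec L'$, our classification is incomplete (see Remark~\ref{rem:open}). We also do not improve the bounds $3/4$ and $4/3$ on $H(X+Y)/H(X-Y)$ from \cite{ALM15}.

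Several of our tools are borrowed. Combining many primes and then lifting to $\mZ$ is the local-to-global method of \cite{NOORS07}. Auxiliary labels that assign roles to the summands appear in \cite{Ruz16,Kra26}. We also use Riesz products and a form of the leftover hash lemma \cite{ILL89}. The main new ingredient is the family of Riesz products on crossing segments in Lemma~\ref{lem:segments}.

Section~\ref{sec:examples} contains examples close to the uniform distribution, and settles which cyclic groups admit $H(X+Y)>H(X-Y)$. Sections~\ref{sec:field} and \ref{sec:isolate} construct a random variable that singles out one form of a family. The main theorems follow in Sections~\ref{sec:differences} and \ref{sec:orderings}. Section~\ref{sec:polar} returns to cyclic groups and to kernels for polar codes.

\section{Comparing entropies of weighted sums}

\subsection{Basic examples}\label{sec:examples}

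For a random variable $Z$ on a finite abelian group $G$, put $D(Z)=\log|G|-H(Z)$. The \emph{density} of $Z$ is $f(z)=|G|\,\mP(Z=z)$. Thus $D(Z)=\mE[f\log f]$, where the average is over the uniform distribution; we also write $D(f)$. By the Fourier coefficients of $Z$ we mean the coefficients in the expansion of $f$ in characters. They multiply when independent random variables are added.

In $\mZ/3\mZ$ one always has $H(X+Y)\le H(X-Y)$ for i.i.d.\ $X,Y$ \cite[Theorem 1]{ALM15}. The least modulus for which this fails was left open in \cite[Remark 3]{ALM15}, with the upper bound $12$.

\begin{thm}\label{thm:cyclic}
There exist i.i.d.\ random variables $X,Y$ on $\mZ/m\mZ$ with $H(X+Y)>H(X-Y)$ if and only if $m\ge4$.
\end{thm}

\begin{proof}
For $m\le2$ the sum equals the difference, and the case $m=3$ was just quoted. Let $m\ge4$, and let $X$ have density $1+\sum_{\xi\ne0}c(\xi)e^{2\pi i\xi x/m}$, with small coefficients satisfying $c(-\xi)=\overline{c(\xi)}$. Write $c(\xi)^2=w(\xi)e^{i\theta(\xi)}$ with $w\ge0$. The coefficients of $X+Y$ are $we^{i\theta}$, and those of $X-Y$ are $w$. Expanding $(1+y)\log(1+y)$ in powers of $y$ gives
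\[
H(X+Y)-H(X-Y)=\sum_{j\ge2}\frac{(-1)^j}{j(j-1)}
\sum_{\substack{\xi_1,\dots,\xi_j\neq0\\ \xi_1+\cdots+\xi_j=0}}
\Big(1-\cos\sum_{s}\theta(\xi_s)\Big)\prod_s w(\xi_s).
\]
Let $a>0$ be small. Unspecified values of $w$ are zero below.

If $m=4$, take $w(\pm1)=a$ and $\theta(\pm1)=\pm\pi/4$. The lowest-order contribution comes from $\pm(1,1,1,1)$, and the difference is $a^4/3+O(a^5)$.

If $m=5$, take $w(\pm1)=a$, $w(\pm2)=a^2/3$ and $\theta(\xi)=\pi\xi/5$ for $\xi=\pm1,\pm2$. A tuple contributes only if its sum as integers is an odd multiple of $5$. The lowest-order ones are the permutations of $\pm(1,1,1,1,1)$, $\pm(1,1,1,2)$ and $\pm(1,2,2)$. The difference is
\[
4\Big(-\frac1{20}+\frac4{12}\cdot\frac13-\frac36\cdot\frac19\Big)a^5+O(a^6)=\frac{a^5}{45}+O(a^6).
\]

If $m\ge6$, take $w(\pm1)=a$, $\theta(\pm1)=\pm\pi/3$, $w(\pm3)=a^3$ and $\theta(\pm3)=0$. Up to order $a^6$, the only tuples with $\sum\theta(\xi_s)\notin2\pi\mZ$ are the eight permutations of $\pm(1,1,1,-3)$. The difference is $4a^6/3+O(a^7)$.
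\end{proof}

Our main construction also detects signs through a phase, using the following example. For a prime $p\ge5$, let
\[
f_{\alpha,\psi}(x,y)=1+2\alpha\Big[\cos\frac{2\pi x}p+\cos\frac{2\pi y}p+\cos\Big(\frac{2\pi(x+y)}p+\psi\Big)\Big],\qquad (x,y)\in\mF_p^2 .
\]
Its nonzero frequencies form the set $\Gamma=\{\pm(1,0),\pm(0,1),\pm(1,1)\}$. The coefficient is $\alpha e^{\pm i\psi}$ at $\pm(1,1)$ and $\alpha$ at the other four.

\begin{lemma}\label{lem:phase}
If $0<\alpha\le1/12$, then $f_{\alpha,\psi}$ is a density, and
\[
0\le D(f_{\alpha,\psi})-\big(3\alpha^2-2\alpha^3\cos\psi\big)\le144\alpha^4 .
\]
\end{lemma}

\begin{proof}
Put $g=f_{\alpha,\psi}-1$, so that $|g|\le6\alpha\le1/2$. Taylor's theorem gives
\[
0\le(1+g)\log(1+g)-\big(g+g^2/2-g^3/6\big)\le 2g^4/3 .
\]
We have $\mE g=0$, $\mE g^2=6\alpha^2$, and hence $\mE g^4\le216\alpha^4$. The triples in $\Gamma$ with sum zero are the orderings of $(1,0),(0,1),(-1,-1)$ and their negatives. Thus $\mE g^3=12\alpha^3\cos\psi$, and the claim follows on averaging.
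\end{proof}

\subsection{A construction over finite fields}\label{sec:field}

From now on, $\cL=\{L_1,\dots,L_r\}$ is a family of $r\ge2$ pairwise inequivalent forms, and $B$ is the largest value of $\sum_s|a_s|$ over its members. Each form has length at most $B$.

We first allow the summands to have different distributions. Let $U=(U_\ell)_{\ell\in\Lambda}$ be random variables indexed by a finite set of \emph{labels}. For $L=(a_1,\dots,a_m)$ and $\bl=(\ell_1,\dots,\ell_m)\in\Lambda^m$, let $L_{\bl}(U)$ denote the sum of $m$ independent terms distributed as $a_1U_{\ell_1},\dots,a_mU_{\ell_m}$.

Fix a target $L^*=(b_1,\dots,b_k)\in\cL$ and an integer $d\ge k$, and write $[d]=\{1,\dots,d\}$. Our labels are
\[
\Lambda=\{(j,u): j\in[k],\ u\subseteq[d],\ |u|=k\},
\]
and we call $j$ the \emph{type} of $(j,u)$.

\begin{lemma}\label{lem:segments}
There are $\tau,\gamma>0$, depending only on $k$, with the following property. For every $d\ge k$ and every prime $p>4B^2$, there are random variables $(U_\ell)_{\ell\in\Lambda}$ on $\mF_p^n$, where $n=2d^k$, such that:
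\begin{enumerate}
\item[(i)] $D(L_{\bl}(U))\le d^{k-1}$ for every $L\in\cL$ and every $\bl$;
\item[(ii)] $D(L^*_{\bl}(U))\ge\tau+\gamma$ if $\ell_s$ has type $s$ for each $s\in[k]$;
\item[(iii)] $D(L_{\bl}(U))\le\tau$ if $L\in\cL\setminus\{L^*\}$, $L\not\prec L^*$, and the entries of $\bl$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
R=k^{k-1},\qquad \rho=\frac{1-\cos(\pi/k)}{144},\qquad \varphi=\frac{\pi}{kR},\qquad \alpha=\rho^{kR}.
\]
Write the elements of $\mF_p^n$ as arrays $z=(z_i)_{i\in[d]^k}$ with entries $z_i\in\mF_p^2$. For a label $\ell=(j,u)$, an \emph{$\ell$-segment} is a set of $k$ points of $[d]^k$ obtained by letting the $j$th coordinate run through $u$ and fixing the other coordinates. There are $d^{k-1}$ such segments, and they are disjoint. Hence
\[
F_\ell(z)=\prod_{\ell\text{-segments }S}f_{\rho,\varphi}\Big(\sum_{i\in S}z_i\Big)
\]
is a density. Let $V_\ell$ have this density, and put $U_\ell=b_j^{-1}V_\ell$. Since $F_\ell\le2^{d^{k-1}}$, we have $D(V_\ell)\le d^{k-1}$. Nonzero dilations preserve $D$, and adding an independent term cannot increase it. This proves (i).

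Let $c$ and $c_\ell$ denote the Fourier coefficients of $f_{\rho,\varphi}$ and $F_\ell$. Expanding the product shows that $c_\ell(\xi)\ne0$ exactly when the array $\xi$ vanishes off the $\ell$-segments and takes a constant value $\xi_S\in\Gamma\cup\{0\}$ on each $\ell$-segment $S$. In that case $c_\ell(\xi)=\prod_Sc(\xi_S)$.

Now let $L=(a_1,\dots,a_m)\in\cL$, let the labels $\ell_s=(j_s,u_s)$ be distinct, and put $Z=L_{\bl}(U)$. With $\lambda_s=a_s/b_{j_s}$, the Fourier coefficient of $Z$ at $\zeta$ is
\begin{equation}\label{eq:coeff}
\prod_{s=1}^m c_{\ell_s}(\lambda_s\zeta).
\end{equation}
Suppose that $Z$ is not uniform, so that \eqref{eq:coeff} is nonzero for some $\zeta\ne0$. We draw two conclusions.

First, the support of $\zeta$ is a nonempty union of $\ell_s$-segments, so its projection to the $j_s$th axis is exactly $u_s$. Two labels of the same type would therefore coincide. Hence the types $j_s$ are distinct.

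Second, every scalar entry of $\lambda_s\zeta$ lies in $\{0,\pm1\}$. Looking at a nonzero entry gives $a_sb_{j_1}\equiv\pm a_1b_{j_s}\pmod p$. Both sides have absolute value at most $B^2$, so they are equal as integers. Thus
\begin{equation}\label{eq:match}
j_1,\dots,j_m\text{ are distinct},\qquad a_s=\e_s\lambda b_{j_s}\quad(1\le s\le m),
\end{equation}
for some rational $\lambda>0$ and signs $\e_s$. If $m<k$, this says that $L\prec L^*$.

It remains to compute $D(Z)$ when $m=k$ and \eqref{eq:match} holds. Each type then occurs once. Let $T\subseteq[d]^k$ be the box whose $j_s$th side is $u_s$. If \eqref{eq:coeff} is nonzero, then $\zeta$ vanishes outside $T$ and is constant along each of the $k$ directions inside $T$. So $\lambda\zeta$ takes a single value $\xi\in\Gamma\cup\{0\}$ on $T$. For each $s$, the box is the union of $R$ of the $\ell_s$-segments, and \eqref{eq:coeff} equals $\prod_sc(\e_s\xi)^R$. It follows that $Z$ has density
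\[
f_{\alpha,\psi}\Big(\lambda^{-1}\sum_{i\in T}z_i\Big),\qquad \psi=R\varphi\sum_s\e_s=\frac\pi k\sum_s\e_s .
\]
The argument of $f_{\alpha,\psi}$ is a surjective linear function of $z$, so $D(Z)=D(f_{\alpha,\psi})$.

Finally, put
\[
\tau=3\alpha^2+2\alpha^3\cos(\pi/k)+144\alpha^4,\qquad \gamma=\alpha^3\big(1-\cos(\pi/k)\big).
\]
In case (ii) we have $\psi=\pi$. Lemma~\ref{lem:phase} and $\alpha\le\rho$ give $D(Z)\ge3\alpha^2+2\alpha^3\ge\tau+\gamma$. In case (iii), either $Z$ is uniform, or \eqref{eq:match} holds with $m=k$. In the latter event the signs are not all equal, because $L$ is not equivalent to $L^*$. Then $|\psi|\le\pi-2\pi/k$, so $-\cos\psi\le\cos(\pi/k)$, and Lemma~\ref{lem:phase} gives $D(Z)\le\tau$.
\end{proof}

\begin{remark}
The labels will be chosen uniformly at random. Two of them coincide with probability $O(d^{-k})$, and by (i) such a coincidence costs at most $d^{k-1}$. On the other hand, the gain $\gamma$ in (ii) does not depend on $d$. Segments of length $k$ were chosen to produce this imbalance.
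\end{remark}

\subsection{Isolating one weighted sum}\label{sec:isolate}

We now pass to i.i.d.\ integer-valued summands. The next lemma caps finitely many entropies at a common level. It is a standard hashing argument in the manner of \cite{ILL89}. We write $Z^{(N)}$ for a tuple of $N$ independent copies of $Z$.

\begin{lemma}\label{lem:hash}
Let $Z_1,\dots,Z_J$ be finitely supported random variables on $\mZ^n$, and let $\sigma>0$. There are primes $q=q_N$ and homomorphisms $\phi=\phi_N:\mZ^{nN}\to\mF_q$ such that, as $N\to\infty$,
\[
H\big(\phi(Z_j^{(N)})\big)=N\min\{H(Z_j),\sigma\}+o(N)\qquad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
Choose a prime $q\in[e^{N\sigma},2e^{N\sigma}]$, and let $\phi(z)=\langle g,z\rangle\bmod q$ with $g$ uniform on $\mF_q^{nN}$. For every $g$, the quantity
\[
\delta_j=N\min\{H(Z_j),\sigma\}+\log2-H\big(\phi(Z_j^{(N)})\big)
\]
is nonnegative. Let $P$ be the law of $Z_j^{(N)}$. For large $N$, distinct points of its support are distinct modulo $q$, so they have the same image with probability $1/q$. By Jensen's inequality,
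\begin{align*}
\mE_g H\big(\phi(Z_j^{(N)})\big)&\ge-\sum_zP(z)\log\big(P(z)+1/q\big)\\
&\ge\sum_zP(z)\min\{-\log P(z),N\sigma\}-\log2 .
\end{align*}
The last sum is $N\min\{H(Z_j),\sigma\}+o(N)$ by the law of large numbers. Hence $\mE_g\sum_j\delta_j=o(N)$, and some $g$ works for all $j$.
\end{proof}

We also need a simple fact about lifting. If $x_1,\dots,x_m\in\{0,\dots,Q-1\}$ and $\sum_s|a_s|\le B$, then $\sum_sa_sx_s$ is confined to a fixed set of at most $BQ$ consecutive integers. Reducing such a sum modulo $Q$ therefore lowers its entropy by at most $\log B$. For vectors with $n$ coordinates the loss is at most $n\log B$.

\begin{prop}\label{prop:isolate}
Let $L^*\in\cL$ and $\eta>0$. There are a finitely supported integer-valued $X$ and real numbers $t$ and $w>0$ such that
\[
H(L^*(X))=t-w\qquad\text{and}\qquad|H(L(X))-t|\le\eta w
\]
for all $L\in\cL\setminus\{L^*\}$ with $L\not\prec L^*$.
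\end{prop}

\begin{proof}
Let $k$, $\tau$, $\gamma$ be as in Lemma~\ref{lem:segments}. We choose integers $d$, $K$ and $N$, in this order. Take $d$ so large that
\begin{equation}\label{eq:d}
B^2d^{k-1}\binom dk^{-1}\le\frac{\eta\gamma}{4k^k},
\end{equation}
and put $n=2d^k$. Then take $K\geq1$ with $K\gamma\ge2n\log B$.

Let $Q$ be a product of $K$ distinct primes $p>4B^2$, and let $U^p=(U^p_\ell)$ be the family that Lemma~\ref{lem:segments} provides for $p$. For each label $\ell$, take the $U_\ell^p$ independently over $p$. By the Chinese remainder theorem they define an element of $(\mZ/Q\mZ)^n$, whose representative in $\{0,\dots,Q-1\}^n$ we call $Y_\ell$. For every $L$ and $\bl$,
\begin{equation}\label{eq:lift}
0\le H(L_{\bl}(Y))-\Big(n\log Q-\sum_{p\mid Q}D(L_{\bl}(U^p))\Big)\le n\log B .
\end{equation}
Put $\sigma=n\log Q-K\tau$. This is positive, since (ii) implies $\tau<n\log p$ for each $p$. Define
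\[
\Delta(L)=\mE_{\bl}\max\{\sigma-H(L_{\bl}(Y)),0\},
\]
where the entries of $\bl$ are independent and uniform on $\Lambda$.

For $L^*$, the types are in the order required by (ii) with probability $k^{-k}$. So \eqref{eq:lift} gives
\[
\Delta(L^*)\ge k^{-k}(K\gamma-n\log B)\ge\frac{K\gamma}{2k^k}.
\]
If $L\ne L^*$ and $L\not\prec L^*$, then tuples of distinct labels contribute nothing to $\Delta(L)$, by (iii) and \eqref{eq:lift}. The other tuples have total probability at most $B^2/\binom dk$, and each contributes at most $Kd^{k-1}$ by (i). By \eqref{eq:d},
\begin{equation}\label{eq:Delta}
\Delta(L)\le\frac\eta2\,\Delta(L^*).
\end{equation}

Apply Lemma~\ref{lem:hash} to the finitely many random variables $L_{\bl}(Y)$. Let $W_\ell\in\{0,\dots,q-1\}$ represent $\phi(Y_\ell^{(N)})$. As $\phi$ is a homomorphism, $L_{\bl}(W)$ modulo $q$ is distributed as $\phi(L_{\bl}(Y)^{(N)})$. The reduction changes the entropy by at most $\log B$, so
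\[
H(L_{\bl}(W))=N\min\{H(L_{\bl}(Y)),\sigma\}+o(N).
\]
Let the law of $X$ be the average of the laws of the $W_\ell$. Thus each copy of $X$ carries its own uniform label. Conditioning on these labels changes $H(L(X))$ by at most $B\log|\Lambda|$, which does not depend on $N$. Therefore
\[
H(L(X))=N\big(\sigma-\Delta(L)\big)+o(N)\qquad(L\in\cL).
\]
Take $t=N\sigma$ and $w=t-H(L^*(X))$. For large $N$, the claim follows from \eqref{eq:Delta} and $\Delta(L^*)>0$.
\end{proof}

\subsection{Achievable differences}\label{sec:differences}

Write $\bH(X)=\big(H(L_1(X)),\dots,H(L_r(X))\big)$ and $\one=(1,\dots,1)$. Such vectors can be added by the digit construction used in \cite{Ste73,ALM15}. Let $X^1,\dots,X^N$ be independent with values in $\{0,\dots,J\}$, let $b=BJ+1$, and put $X=\sum_jb^{j-1}X^j$. Each $L_i(X^j)$ lies in a fixed set of $b$ consecutive integers, so $L_i(X)$ determines all of them. Hence
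\begin{equation}\label{eq:add}
\bH(X)=\bH(X^1)+\cdots+\bH(X^N),\qquad 0\le X<b^N .
\end{equation}

Here is our main result.

\begin{thm}\label{thm:main}
Let $L_1,\dots,L_r$, $r\geq2$, be pairwise inequivalent forms such that $L_i\not\prec L_j$ for all $i,j$. There are constants $c,C,t_0>0$, depending only on the forms, with the following property. Whenever $t\ge t_0$ and $M_1,\dots,M_r$ are real numbers with $|M_i|\le ct$, there is a random variable $X$ with values in $\mZ\cap[0,e^{Ct}]$ such that
\[
H(L_i(X))=t+M_i\qquad(1\le i\le r).
\]
In particular, all the differences $H(L_i(X))-H(L_1(X))$, $2\le i\le r$, can be prescribed arbitrarily and simultaneously.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:isolate} with $L^*=L_i$ and $\eta=1/(4r)$, for each $i$. We obtain finitely supported random variables $X^i$ with
\[
v_i:=\bH(X^i)=t_i\one-w_i(e_i+z_i),\qquad w_i>0,\qquad\|z_i\|_\infty\le\frac1{4r},
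\]
where $e_i$ is the $i$th standard basis vector. After translation, all the $X^i$ take values in one set $\{0,\dots,J\}$.

The matrix with columns $e_i+z_i$ is within $1/4$ of the identity in the $\ell^\infty$ operator norm. By the Neumann series it is invertible, and $\one=\sum_is_i(e_i+z_i)$ with all $s_i\ge2/3$. So $\sum_i(s_i/w_i)v_i$ is a multiple of $\one$. It is a positive multiple, because the $v_i$ are nonzero and have nonnegative entries. The span of the $v_i$ thus contains $\one$, and with it every $e_i+z_i$. We conclude that $v_1,\dots,v_r$ is a basis of $\mR^r$ in which $\one$ has positive coordinates.

To reach exact values, we show that the attainable vectors contain a ball. Let $E$ be the set of vectors $\bH(X)$ with $X$ supported in $\{0,\dots,J\}$. Let $g_i(s)\in E$ be the vector obtained by mixing the law of $X^i$, with weight $s$, and the point mass at $0$, with weight $1-s$. The curve $g_i$ is continuous on $[0,1]$ and joins $0$ to $v_i$. It is smooth on $(0,1)$, where the supports do not change.

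A linear functional that kills all the derivatives $g_i'(s)$ kills every $v_i$, and so is zero. We can therefore choose $r$ linearly independent vectors $g_{i_j}'(s_j^0)$. Apply the inverse function theorem to $(s_1,\dots,s_r)\mapsto\sum_jg_{i_j}(s_j)$ at this point. It shows that the $r$-fold sumset of $E$ contains a ball. Adding this ball to itself, we find a fixed $N_0$ such that the $N_0$-fold sumset of $E$ contains a ball of radius greater than $\sum_i\|v_i\|$. Call its center $y_0$.

Now let $y=t\one+(M_1,\dots,M_r)$. If $c$ is small and $t_0$ is large, then $(y-y_0)/t$ is close to $\one$. Hence $y-y_0=\sum_ix_iv_i$ with $0\le x_i\le C't$, for a constant $C'$. The vector $y-\sum_i\lfloor x_i\rfloor v_i$ lies in the ball about $y_0$. So $y$ is a sum of at most $N_0+rC't$ elements of $E$, and \eqref{eq:add} supplies the required $X$.
\end{proof}

The last assertion of the theorem, for the two forms $(1,1)$ and $(1,-1)$, is \cite[Theorem 4]{ALM15}. Here are some further cases.

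\begin{enumerate}
\item Let $\lambda_1,\dots,\lambda_r$ be nonzero rationals, no two of them equal or reciprocal. Then the differences between the entropies $H(X+\lambda_iY)$ are arbitrary.
\item For fixed $k$, the same holds for the sums $X_1+\cdots+X_{k-j}-X_{k-j+1}-\cdots-X_k$, $0\le j\le k/2$.
\item For $n\ge2$, it holds for the three sums $X_1+X_2$, $X_1-X_2$ and $X_1+2X_2+\cdots+nX_n$.
\end{enumerate}

\begin{remark}
Some restriction on $|M_i|/t$ is needed, since $H(X)\le H(L(X))\le kH(X)$ for a form of length $k$. Theorem~\ref{thm:main} achieves differences of size $M\geq1$ with entropies of size $O(M)$, which is the best possible order.
\end{remark}

\begin{remark}
The third example has no counterpart for the R\'enyi entropy of order $2$. If $\chi$ is the characteristic function of an integer-valued $X$ and $k\ge2$, then H\"older's inequality gives
\[
\int_0^{2\pi}\prod_{s=1}^k|\chi(a_s\theta)|^2\,d\theta\le\int_0^{2\pi}|\chi(\theta)|^{2k}\,d\theta\le\int_0^{2\pi}|\chi(\theta)|^4\,d\theta .
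\]
So, at that order, $X_1+X_2$ has the least entropy among all forms of length at least $2$.
\end{remark}

For the differential entropy $h$, no restriction on the values remains. The following extends \cite[Theorem 5]{ALM15}, by the same smoothing argument.

\begin{corol}
Let $L_1,\dots,L_r$ be as in Theorem~\ref{thm:main}. For every $(M_1,\dots,M_r)\in\mR^r$ there is a real random variable $X$, with a bounded and compactly supported density, such that $h(L_i(X))=M_i$ for all $i$.
\end{corol}

\begin{proof}
Let $U$ be uniform on $(0,1/B)$. For large $t$, Theorem~\ref{thm:main} gives an integer-valued $X'$, which we take independent of $U$, with $H(L_i(X'))=t+M_i-h(L_i(U))$. Each $L_i(U)$ lies in an open interval of length at most $1$. Therefore
\[
h(L_i(X'+U))=H(L_i(X'))+h(L_i(U))=t+M_i .
\]
Take $X=e^{-t}(X'+U)$.
\end{proof}

\subsection{Achievable orderings}\label{sec:orderings}

We now allow relations $L_i\prec L_j$ within the family.

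\begin{thm}\label{thm:order}
Let $L_1,\dots,L_r$ be pairwise inequivalent forms, listed so that $L_i\prec L_j$ implies $i<j$. For every $M>0$ there is a finitely supported integer-valued $X$ such that
\[
H(L_{i+1}(X))-H(L_i(X))>M\qquad(1\le i<r).
\]
\end{thm}

\begin{proof}
Let $\mathcal K$ be the set of finite nonnegative combinations of vectors $\bH(X)$, with $X$ finitely supported. We show by downward induction on $j$ that some $v\in\mathcal K$ has coordinates $v(j)<\dots<v(r)$. For $j=r$ there is nothing to prove.

Suppose that $v(j+1)<\dots<v(r)$. Choose $s>2|v(j)-v(j+1)|$. Then choose $\eta\in(0,1/2)$ with $2s\eta<v(i+1)-v(i)$ for $j<i<r$. No $L_i$ with $i>j$ satisfies $L_i\prec L_j$. So Proposition~\ref{prop:isolate}, after division by $w$, gives $v'\in\mathcal K$ and $t'\in\mR$ with
\[
v'(j)=t'-1,\qquad|v'(i)-t'|\le\eta\quad(i>j).
\]
The coordinates of $v+sv'$ are strictly increasing from the $j$th on. This completes the induction.

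Strict inequalities persist under small perturbations, so the coefficients in the final combination may be taken rational. Multiply them by a large common denominator and apply \eqref{eq:add}.
\end{proof}

For positive weights, Theorems~\ref{thm:main} and \ref{thm:order} give a complete answer.

\begin{corol}\label{cor:positive}
Let $L_1,\dots,L_r$, $r\ge2$, be pairwise inequivalent forms with positive coefficients, and let $X$ range over the finitely supported integer-valued random variables.
\begin{enumerate}
\item[(a)] For $i\ne j$, the difference $H(L_i(X))-H(L_j(X))$ is bounded above if and only if $L_i\prec L_j$. In that case it is never positive.
\item[(b)] The ordering $H(L_1(X))<\dots<H(L_r(X))$ occurs if and only if $L_i\prec L_j$ implies $i<j$.
\item[(c)] The vector $\big(H(L_i(X))-H(L_1(X))\big)_{2\le i\le r}$ takes every value in $\mR^{r-1}$ if and only if no relation $L_i\prec L_j$ holds.
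\end{enumerate}
\end{corol}

\begin{proof}
If $L_i\prec L_j$ and the coefficients are positive, then $L_j(X)$ is distributed as a nonzero multiple of $L_i(X)$ plus an independent term. Hence $H(L_i(X))\le H(L_j(X))$. This gives one direction of each statement. For the other directions, use Theorem~\ref{thm:order} for the pair $L_j,L_i$ in (a), Theorem~\ref{thm:order} in (b), and Theorem~\ref{thm:main} in (c).
\end{proof}

\begin{remark}\label{rem:open}
With mixed signs, our results do not decide the case in which $L\prec L'$ holds only after changing some signs. The simplest instance is whether $H(X-Y)$ can exceed $H(X+Y+Z)$ for i.i.d.\ $X,Y,Z$. For sets, the corresponding inequality can occur \cite{Ruz16}.
\end{remark}

\section{Weighted sums in cyclic groups and polar kernels}\label{sec:polar}

The bound on the support in Theorem~\ref{thm:main} carries the result over to every large cyclic group.

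\begin{corol}\label{cor:cyclic}
Let $L_1,\dots,L_r$ be as in Theorem~\ref{thm:main}. There are $c',m_0>0$, depending only on the forms, such that the following holds. If $m\ge m_0$ and $|M_i|\le c'\log m$ for all $i$, then there are a random variable $X$ on $\mZ/m\mZ$ and a real number $t$ with $H(L_i(X))=t+M_i$ for all $i$.
\end{corol}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t=(\log m)/(2C)$, and put $c'=c/(2C)$. The resulting random variable lies in $[0,\sqrt m]$. So each weighted sum is confined to at most $B\sqrt m+1$ consecutive integers. For large $m$, reduction modulo $m$ is injective on them and preserves the entropies.
\end{proof}

The order $\log m$ cannot be improved, since all the entropies lie in $[0,\log m]$.

In the polar coding scheme of Ar{\i}kan \cite{Ari09} over a prime field $\mF_q$, one may use any kernel $\bigl[\begin{smallmatrix}1&0\\ \lambda&1\end{smallmatrix}\bigr]$ with $\lambda\ne0$. For additive noise with law $\mu$, Abbe, Li and Madiman \cite{ALM15} proposed to choose $\lambda$ so as to maximize the spread $H(X+\lambda Y)-H(X)$, where $X,Y$ are i.i.d.\ with law $\mu$. The weights $\lambda$ and $\lambda^{-1}$ always have the same spread.

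Fix a finite list of nonzero rational weights, no two of them equal or reciprocal. By Corollary~\ref{cor:cyclic}, for every sufficiently large prime $q$, each ranking of the list is the ranking by spread for some noise law on $\mF_q$. The gaps can be taken to be of order $\log q$. In particular, each kernel on the list, including the canonical one $\lambda=1$ if it is present, is the best on the list for one noise law and the worst for another. This compares only the listed kernels, and only by their spreads; we make no claim about error probabilities.

\begin{thebibliography}{99}

\bibitem{ALM15}
E.~Abbe, J.~Li, and M.~Madiman.
\newblock Entropies of weighted sums in cyclic groups and an application to polar codes.
\newblock arXiv:1512.00135, 2015.

\bibitem{Ari09}
E.~Ar{\i}kan.
\newblock Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels.
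\newblock {\em IEEE Trans. Inform. Theory}, 55(7):3051--3073, 2009.

\bibitem{Hai73}
J.~A. Haight.
\newblock Difference covers which have small $k$-sums for any $k$.
\newblock {\em Mathematika}, 20:109--118, 1973.

\bibitem{ILL89}
R.~Impagliazzo, L.~A. Levin, and M.~Luby.
\newblock Pseudo-random generation from one-way functions.
\newblock In {\em Proc. 21st ACM Symposium on Theory of Computing}, pages 12--24, 1989.

\bibitem{Kra26}
N.~Kravitz.
\newblock Inequalities among higher-order difference sets, or, remarks on a construction of Ruzsa.
\newblock arXiv:2606.27087, 2026.

\bibitem{LP08}
A.~Lapidoth and G.~Pete.
\newblock On the entropy of the sum and of the difference of two independent random variables.
\newblock In {\em Proc. IEEEI 2008}, Eilat, Israel, 2008.

\bibitem{MMT12}
M.~Madiman, A.~Marcus, and P.~Tetali.
\newblock Entropy and set cardinality inequalities for partition-determined functions.
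\newblock {\em Random Struct. Alg.}, 40:399--424, 2012.

\bibitem{MW18}
A.~V. Makkuva and Y.~Wu.
\newblock Equivalence of additive-combinatorial linear inequalities for Shannon entropy and differential entropy.
\newblock arXiv:1601.07498, 2016.

\bibitem{Mar69}
J.~Marica.
\newblock On a conjecture of Conway.
\newblock {\em Canad. Math. Bull.}, 12:233--234, 1969.

\bibitem{NOORS07}
M.~B. Nathanson, K.~O'Bryant, B.~Orosz, I.~Ruzsa, and M.~Silva.
\newblock Binary linear forms over finite sets of integers.
\newblock {\em Acta Arith.}, 129:341--361, 2007.

\bibitem{Peb26}
L.~Pebody.
\newblock The dilate rollercoaster.
\newblock arXiv:2611.00217, 2026.

\bibitem{Ruz09}
I.~Z. Ruzsa.
\newblock Sumsets and entropy.
\newblock {\em Random Struct. Alg.}, 34:1--10, 2009.

\bibitem{Ruz16}
I.~Z. Ruzsa.
\newblock More differences than multiple sums.
\newblock arXiv:1601.04146, 2016.

\bibitem{Ste73}
S.~K. Stein.
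\newblock The cardinalities of $A+A$ and $A-A$.
\newblock {\em Canad. Math. Bull.}, 16:343--345, 1973.

\bibitem{Tao10}
T.~Tao.
\newblock Sumset and inverse sumset theory for Shannon entropy.
\newblock {\em Combin. Probab. Comput.}, 19(4):603--639, 2010.

\end{thebibliography}

\end{document}
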